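# How Much Ranking Disagreement Can Linked Binary Feedback Miss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logistic choice, evaluators who disagree about a ranking can give exactly the same joint answers as evaluators who differ only in decisiveness. The existing theorem establishes this for generic utility directions, inside a neighbourhood of unspecified size. We determine the size of the effect when each evaluator answers at most $m$ comparisons among $N$ items. The optimal neighbourhood has radius $\exp\{-\Theta(m^{N-1})\}$. Hidden disagreement extends far beyond it and requires no genericity. Along every strict direction, the largest fraction that can dissent undetectably by a utility margin $\gamma\le1$ is of order $\exp\{-\Theta(\sqrt{\gamma m^{r+1}})\}$, where $r$ is the rank of the utility gaps over the rationals. Over all directions, the supremum of this fraction is exactly
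$$\operatorname{sech}^2\!\big(m\operatorname{arsinh}\sqrt{\tanh(\gamma/2)}\big),$$
for every $N\ge2$. Below this value, one pair of populations defeats all adaptive protocols. Above it, repeated comparisons give a finite-sample certificate of disagreement.

## 1 Introduction

Reward models and preference-trained policies are usually fitted to binary comparisons (Rafailov et al., 2023). When several answers come from one evaluator, their joint pattern carries information about how evaluators differ. Some differences concern which item is better. Others concern only how reliably the better item is chosen. How large a dissenting group can be mistaken for variation of the second kind?

Anonymous (2026, Theorem 3.1 and Corollary 3.2) showed that the answer is positive, and named the phenomenon *temperature camouflage*. Given a finite library of comparison bundles and a generic utility vector $s$, mixtures of positive multiples of $s$ reproduce all response laws near a certain base law. For $N\ge3$, a small fraction of ranking reversals is therefore invisible. That argument estimates neither the neighbourhood nor the fraction, and both depend on the library. It leaves open whether the hidden group is a quarter of the population or a negligible part of it.

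Our first result is the optimal quantitative form of that theorem. With $m$ questions per evaluator, almost every direction absorbs an arbitrary contaminating population of mass $\exp(-Cm^{N-1})$. No direction improves the order of this exponent.

Our second result finds the rate of hidden dissent along every strict direction. The rate depends on the number $r$ of rationally independent utility gaps, through the exponent $\sqrt{\gamma m^{r+1}}$. At a fixed margin, a generic direction has exponent $m^{N/2}$, while equally spaced utilities have exponent $m$. For $N\ge3$, both hide far more than the neighbourhood can guarantee.

Our third result removes the dependence on the direction and on the number of items, and gives the exact threshold for uniform certification. For example, three questions per evaluator can miss a group of 25% who choose the runner-up over the apparent winner with probability 0.6. They cannot miss such a group of 26%.

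## 2 Setup and Observation Regimes

There are $N\ge2$ items. A *population* is a law $F$ for an evaluator's utility vector $V\in\mathbb R^N$. Evaluators are iid. Given $V=v$, answers are independent, and $i$ is chosen over $j$ with probability
$$p_{ij}(v)=\frac1{1+e^{-(v_i-v_j)}}.$$
The signed answer has conditional mean $X_{ij}=2p_{ij}-1=\tanh\{(v_i-v_j)/2\}$.

A protocol has *depth* $m\ge1$ if no evaluator answers more than $m$ questions. It may be randomized, adapt to all earlier answers, and return to earlier evaluators. Let $\mathcal P_m$ be the space of functions on $\mathbb R^N$ that are polynomials of total degree at most $m$ in the $p_{ij}$. Write
$$F\equiv_mF'\quad\Longleftrightarrow\quad\int P\,dF=\int P\,dF'\ \text{ for all }P\in\mathcal P_m.$$
This holds exactly when all depth-$m$ protocols have the same transcript law under $F$ and $F'$ (Lemma A.1). Any finite library is covered by taking $m$ to be the length of its longest bundle.

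The shared-order null $H_0^{\rm ord}$ consists of populations carried by one cone $\mathcal C_\pi=\{v:v_{\pi(1)}\ge\dots\ge v_{\pi(N)}\}$. A direction $s$ is *strict* if its coordinates are distinct. For a *temperature law* $G$ on $(0,\infty)$, let $G^s\in H_0^{\rm ord}$ be the law of $As$ with $A\sim G$.

We use two measures of disagreement:
$$\rho_{\rm ord}(F)=\min_\pi F(V\notin\mathcal C_\pi),\qquad \rho_\gamma(F)=\max_{i\ne j:\ \mathbb E_FX_{ij}\ge0}F(V_j-V_i\ge\gamma).$$
The first is that of Anonymous (2026). The second, the *dissent at margin* $\gamma>0$, is the largest fraction opposing a pooled pairwise verdict by at least $\gamma$. Both vanish on $H_0^{\rm ord}$.

## 3 The Saturation Radius

We measure a neighbourhood by the amount of arbitrary contamination it admits. For strict $s$, let $\varepsilon_m(s)$ be the supremum of the $\varepsilon\in[0,1]$ for which some base law $G_0$ has the following property: for every population $R$, there is a temperature law $G_R$ with
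$$(1-\varepsilon)G_0^s+\varepsilon R\equiv_mG_R^s. \tag{1}$$

**Theorem 3.1 (Optimal saturation radius).**

1. *For every strict $s$ and every $m$,*
$$\varepsilon_m(s)\le6\cdot2^{-(m/(2N-2))^{N-1}}.$$
2. *For almost every $s$ there is $C_s<\infty$ such that, for all $m$,*
$$\varepsilon_m(s)\ge\exp(-C_sm^{N-1}).$$
*Here $G_0$ can be taken uniform on $\dim\mathcal P_m$ temperatures, with every $G_R$ a positive reweighting of those temperatures.*

The proof asks how large an element of $\mathcal P_m$ can be when it is bounded on the ray $\{as:a>0\}$. After clearing denominators, its restriction to the ray is a sum of $O(m^{N-1})$ exponentials. Müntz's distance formula controls the coefficients of such sums in both directions.

For each fixed $m$, Lemma A.4 gives an explicit positive radius on an open dense set of directions of full measure. Its matching weights are affine in the response law, so it also recovers the neighbourhood theorem of Anonymous (2026). The same lemma settles the problem when no margin is imposed.

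**Corollary 3.2 (Every ranking distribution is camouflaged).** *Fix $m$ and a probability distribution $\varpi$ on the $N!$ strict rankings. Some finitely supported population $F$ has ranking distribution $\varpi$ and satisfies $F\equiv_mG^s$ for a strict $s$ and a temperature law $G$. In particular, $\rho_{\rm ord}(F)$ can equal its largest possible value, $1-1/N!$.*

**Implication and scope.** The library-dependent constant in Corollary 3.2 of Anonymous (2026) can be replaced by $1-1/N!$. Our construction for this uses nearly indifferent evaluators, which is why the remaining results impose a margin. Theorem 3.1 also shows that a neighbourhood absorbing every contaminant is superexponentially small when $N\ge3$. To hide more dissent, the rest of the population must be chosen to suit the dissenters.

## 4 The Arithmetic of Hidden Dissent

For strict $s$, define its *rational rank* and its *camouflage capacity* by
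$$r(s)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{s_i-s_j\},\qquad \kappa_m(s,\gamma)=\sup\{\rho_\gamma(F):F\equiv_mG^s\text{ for some }G\}.$$
The rank lies between $1$ and $N-1$. The supremum is over all populations on $\mathbb R^N$.

**Theorem 4.1 (Capacity of every strict direction).** *Let $s$ be strict and put $r=r(s)$. There are constants $c,C>0$, depending only on $s$, such that for all $m\ge1$ and $0<\gamma\le1$,*
$$\tfrac14\exp\big(-C\sqrt{\gamma m^{r+1}}\big)\ \le\ \kappa_m(s,\gamma)\ \le\ C\exp\big(-c\sqrt{\gamma m^{r+1}}\big). \tag{2}$$
*The lower bound is achieved by a finitely supported population whose dissenters reverse every pair by at least $\gamma$. The upper bound also applies to the total mass that reverses some pair of $s$ by at least $\gamma$.*

**Where the exponent comes from.** Along the ray there are about $m^r$ distinct exponential rates, of size up to a multiple of $m$. Their sum $S$ has order $m^{r+1}$. Extrapolating from positive scales to the scale $-t$ costs a factor of about $\exp(C\sqrt{St})$. Duality turns this cost into a hidden atom at $-ts$.

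The upper bound must also control populations that leave the line through $s$. Let $z=e^{-(v_i-v_j)}$ for a pair with $s_i>s_j$. The function $1-e^{-\gamma/2}z$ is positive on the ray and negative for dissenters. We approximate it on the ray by an observable sum of squares. A sum of squares is nonnegative everywhere, so the approximation must fail at every dissenter, whatever their other utilities are. Equality of response laws then bounds the mass of dissenters.

**Three items.** Fix the margin. For $s=(2,1,0)$ the capacity is $e^{-\Theta(m)}$. For $s=(1+\sqrt2,1,0)$ it is $e^{-\Theta(m^{3/2})}$. The best saturation radius is only $e^{-\Theta(m^2)}$.

**Implication and scope.** Every strict direction camouflages a complete reversal, and a constant fraction can be hidden up to margins of order $m^{-(r+1)}$. If $r<N-1$, the saturation radius is zero for large $m$ (Appendix A.2). Yet such a direction eventually hides more dissent than any fixed direction of full rank. No Diophantine condition is needed in (2). The theorem concerns exact response laws: rational rank is unstable under perturbation, and the constants are not uniform in $s$.

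## 5 The Exact Threshold and a Matching Test

Let $T_m$ be the Chebyshev polynomial of the first kind. Put $g=\tanh(\gamma/2)$ and
$$\rho_m^*(\gamma)=\frac2{1+T_m(1+2g)}=\operatorname{sech}^2\big(m\operatorname{arsinh}\sqrt g\big). \tag{3}$$

**Theorem 5.1 (Exact camouflage threshold).** *Let $N\ge2$, $m\ge1$ and $\gamma>0$.*

1. *If $F\equiv_mF_0$ for some $F_0\in H_0^{\rm ord}$, then $\rho_\gamma(F)\le\rho_m^*(\gamma)$.*
2. *For each $0<\rho<\rho_m^*(\gamma)$ there are a strict $s$ and finitely supported $F,G$ with $F\equiv_mG^s$ and $\rho_\gamma(F)=\rho$. Under $F$, a fraction $\rho$ reverses the top two items of $s$ by margin $\gamma$, and everyone else has the strict ranking of $s$.*

*Consequently $\sup_s\kappa_m(s,\gamma)=\rho_m^*(\gamma)$.*

For two items this is a moment problem of classical Chebyshev type. For more items, one temperature law must also match every joint law involving the other pairs. We move the other items a distance of order at least $L$ below the top two. The remaining mismatch is exponentially small in $L$. With suitable integer gaps, the explicit radius from Section 3 decreases only polynomially in $L$, so the mismatch can be removed exactly.

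**Corollary 5.2 (Certification boundary).** *Let $m\ge2$, $0<\rho\le1$ and $0<\alpha<1/2$. Consider testing $H_0^{\rm ord}$ against $\rho_\gamma(F)\ge\rho$.*

*If $\rho<\rho_m^*(\gamma)$, one alternative holds every level-$\alpha$ test to power at most $\alpha$, under every depth-$m$ protocol and for every number of evaluators.*

*If $\rho>\rho_m^*(\gamma)$, put $\delta=\min\{\rho/\rho_m^*(\gamma)-1,\ \rho g^2\}$. A nonadaptive depth-$m$ test has both error probabilities at most $\alpha$ using $O(N^2\,36^m\,\delta^{-2}\log(N/\alpha))$ evaluators.*

**Implication and scope.** The critical number of questions is
$$\frac{\operatorname{arcosh}(\rho^{-1/2})}{\operatorname{arsinh}\sqrt g},$$
which has order $\gamma^{-1/2}\log(1/\rho)$ for small $\gamma$ and $\rho$. Adaptivity and auxiliary items do not lower it. Restricting the null to a strict ranking with scalar decisiveness does not lower it either. The directions in part 2 have widely separated gaps; Theorem 4.1 is the appropriate result when the direction is fixed.

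## 6 Related work

The model, the shared-order null, and the use of a simplex of temperatures to match linked laws come from Anonymous (2026), which builds on Haberman (2005). That paper also treats exponent collisions and dependent answers. We sharpen its saturation theorem and its reversal corollary. Chidambaram et al. (2026) study identification of heterogeneous preferences from binary and ternary feedback. Aiyer and Shao (2026) prove that $\Theta(\log(1/\Delta))$ repeats are necessary and sufficient to rank by average utility at gap $\Delta$. Their lower bound matches moments on a single pair, and their target is an average rather than agreement between evaluators.

Duality between moment matching and polynomial extremal problems is classical (Karlin and Studden, 1966), and the two-item step in Theorem 5.1 is an instance of it. Its statistical uses include support estimation (Wu and Yang, 2019) and estimation or testing of binomial mixtures in Wasserstein distance (Tian et al., 2017; Kania et al., 2025). Davezies et al. (2021) use extremal moments to bound average effects in panel logit models with an additive scalar effect. Brennan et al. (2020) estimate the mass of a scalar mixing law above a threshold. Here a scalar multiplicative mixture is compared with an unrestricted multivariate population.

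The Müntz estimates in Lemma A.2 are classical (Borwein and Erdélyi, 1995), and Lemma A.3 is a relative of Newman's (1976) inequality. We include their proofs and claim no novelty for them. The closest analytic results to Theorem 3.1 are those of Coman and Poletsky (2010) and Kadyrov and Lawrence (2014). They bound degree-$n$ polynomials in $k$ variables by their values on an exponential curve over a complex disc, obtaining the factor $\exp\{\Theta(n^k\log n)\}$ for typical frequencies. We follow their strategy of bounding coefficients through products of frequency differences. On a half-line, the logarithm in the exponent disappears. We know of no earlier counterpart to the exponent in Theorem 4.1.

## 7 Implications, limitations, and conclusion

**Choosing a design.** Equation (3) tells a data collector how many answers to request from each evaluator before recruiting more evaluators can guarantee detection. Below that depth, any learner has the same output distribution on the two populations of Theorem 5.1.

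**Limitations.** All results assume the logistic link and conditional independence. Theorems 3.1 and 4.1 determine exponents up to constant factors. Corollary 5.2 does not cover equality at the threshold, and we do not claim that its evaluator count is optimal.

Within this model, the saturation radius is governed by the number of items, the capacity of a direction by its rational rank, and the worst-case hidden dissent by depth and margin alone.

## A Proofs

| Result | Ingredients |
|---|---|
| Theorem 3.1, Corollary 3.2 | Müntz estimates (Lemma A.2) and exact absorption (Lemma A.4) |
| Theorem 4.1, lower bound | Extrapolation (Lemma A.3) and duality |
| Theorem 4.1, upper bound | Lemma A.5 for $r=1$; Lemma A.6 and a sum of squares for $r\ge2$ |
| Theorem 5.1, Corollary 5.2 | Lemmas A.1, A.4 and A.5 |

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and may change between occurrences. We write $\|P\|_s=\sup_{a>0}|P(as)|$ and $\|P\|_\infty=\sup_v|P(v)|$.

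### A.1 Observable coordinates and exponential sums

**Lemma A.1 (Protocols).** *$F\equiv_mF'$ if and only if every depth-$m$ protocol has the same transcript law under both populations.*

*Proof.* Each monomial of degree at most $m$ in the $p_{ij}$ is the probability of an answer pattern for a fixed list of at most $m$ questions. This proves the "if" part. Conversely, condition on the protocol's random seed and fix a feasible transcript involving $K$ evaluators. Its probability given their utilities is $\prod_{k\le K}P_k(V^{(k)})$ with each $P_k\in\mathcal P_m$. Its unconditional probability is therefore $\prod_k\int P_k\,dF$. ∎

Given strict $s$, relabel so that $s_1>\dots>s_N$, and put $\sigma_i=s_i-s_{i+1}$. Let $y_i=e^{-(v_i-v_{i+1})}$, so that $p_{ij}=1/(1+y_i\cdots y_{j-1})$ for $i<j$. Set $M=m\binom N2$ and
$$Z(v)=\prod_{i<j}(1+y_i\cdots y_{j-1})^m=\sum_{k\in\mathcal E}n_ky^k,$$
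where the $n_k$ are positive integers and $\mathcal E\subset\{0,\dots,M\}^{N-1}$. Multiplying a monomial in the $p_{ij}$, $i<j$, by $Z$ removes some factors of $Z$. Hence each $P\in\mathcal P_m$ satisfies
$$ZP=\sum_{k\in\mathcal E}c_ky^k,\qquad \|P\|_\infty\le\max_k|c_k|. \tag{4}$$
Along the line through $s$,
$$h(a):=Z(as)P(as)=\sum_{k\in\mathcal E}c_ke^{-a\langle k,\sigma\rangle},\qquad \sup_{a>0}|h(a)|\le2^M\|P\|_s. \tag{5}$$

Let $\Lambda=\{\langle k,\sigma\rangle:k\in\mathcal E\}$ and $W=\max\Lambda=m\sum_{i<j}(s_i-s_j)$. The $\sigma_i$ generate a free abelian group of rank $r$. In a fixed basis of that group, the elements of $\Lambda$ have coordinates $O(m)$. Thus
$$W\le Cm,\qquad|\Lambda|\le Cm^r. \tag{6}$$

**Lemma A.2 (Müntz estimates).** *Let $\Gamma\subset(0,\infty)$ be finite with sum $S$, and let $\mathcal M=\operatorname{span}\{e^{-\lambda a}:\lambda\in\Gamma\}$. For $x>0$ put*
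$$B(x)=\prod_{\lambda\in\Gamma}\frac{|x-\lambda|}{x+\lambda}\le\exp\Big(-2\sum_{\lambda\in\Gamma}\min\{x/\lambda,\lambda/x\}\Big).$$
*The distance from $e^{-xa}$ to $\mathcal M$ equals $B(x)/\sqrt{2x}$ in $L^2(0,\infty)$. In the uniform norm on $[0,\infty)$ it is at most $\sqrt{1+S/x}\,B(x)$.*

*Proof.* The bound on $B$ follows from $(1-t)/(1+t)\le e^{-2t}$ on $[0,1]$. We may assume $x\notin\Gamma$. List $\Gamma\cup\{x\}$ as $\lambda_1,\dots,\lambda_J=x$, and let $f_k$ have Laplace transform
$$\hat f_k(z)=\frac{\sqrt{2\lambda_k}}{z+\lambda_k}\prod_{l<k}\frac{z-\lambda_l}{z+\lambda_l}.$$
Then $f_k$ is a combination of the first $k$ exponentials, $f_k(0)=\sqrt{2\lambda_k}$, and $\|f_k\|_2=1$ by Plancherel's theorem. For $k<l$, the function $\hat f_l(z)\hat f_k(-z)$ is $O(|z|^{-2})$ and has no pole in $\Re z\ge0$. So the $f_k$ are orthonormal. The coefficient of $e^{-xa}$ in $f_J$ has modulus $\sqrt{2x}/B(x)$, and its reciprocal is the $L^2$ distance.

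For $f$ in the span of the $f_k$, Cauchy–Schwarz gives $|f(0)|^2\le2(S+x)\|f\|_2^2$. Applying this to $f(a+\cdot)$ gives the same bound on $|f(a)|^2$ for all $a\ge0$. Now take $f$ to be the residual of the $L^2$ projection. ∎

**Lemma A.3 (Extrapolation).** *Let $h(a)=\sum_{\lambda\in\Gamma}c_\lambda e^{-\lambda a}$, where $\Gamma\subset[0,W]$ is finite with sum $S>0$. If $|h|\le1$ on $(0,\infty)$, then*
$$|h(-t)|\le3\exp(Wt+4\sqrt{St})\qquad(t>0).$$

*Proof.* Put $\psi(\zeta)=\sum c_\lambda/(1+\lambda\zeta)$. For $\Re\zeta>0$ we have $\psi(\zeta)=\zeta^{-1}\int_0^\infty h(a)e^{-a/\zeta}da$, and so $|\psi(\zeta)|\le|\zeta|/\Re\zeta$.

Fix $0<\eta<1/W$ and consider
$$\psi(\zeta)\,\frac{\eta}{2\eta-\zeta}\prod_{\lambda\in\Gamma}\frac{1+\lambda\zeta}{1+\lambda(2\eta-\zeta)}.$$
This rational function has no pole in $\Re\zeta\le\eta$ and vanishes at infinity. On $\Re\zeta=\eta$ we have $2\eta-\zeta=\bar\zeta$, so its modulus there is at most one. The maximum principle extends this bound to the half-plane. On $|\zeta|=\eta$ it gives
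$$|\psi(\zeta)|\le3\prod_\lambda\frac{1+3\eta\lambda}{1-\eta\lambda}\le3\exp\frac{4S}{\eta^{-1}-W}.$$
Expanding both power series shows that
$$h(-t)=\frac1{2\pi i}\oint_{|\zeta|=\eta}\psi(\zeta)e^{-t/\zeta}\frac{d\zeta}\zeta.$$
Use $|e^{-t/\zeta}|\le e^{t/\eta}$ and choose $\eta^{-1}=W+2\sqrt{S/t}$. ∎

### A.2 Proof of the saturation radius

Call a strict $s$ *collision-free at depth $m$* if $k\mapsto\langle k,\sigma\rangle$ is injective on $\mathcal E$. This excludes finitely many hyperplanes. For such $s$, put $d=\dim\mathcal P_m\le|\mathcal E|$ and
$$E=2^{M+1}\max_{\lambda\in\Lambda}\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}\frac{4W}{|\lambda-\lambda'|}. \tag{7}$$

**Lemma A.4 (Exact absorption).** *Let $s$ be collision-free at depth $m$. There are $a_1,\dots,a_d>0$ and $\phi_1,\dots,\phi_d\in\mathcal P_m$, with $\|\phi_i\|_\infty\le2E$, such that the uniform law $G_0$ on the $a_i$ has the following properties.*

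*(a) Equation (1) holds with $\varepsilon=1/(4dE)$ for every $R$, with $G_R$ a positive reweighting of $G_0$.*

*(b) Let $0<\eta<1$. Suppose a population $F_1$ and a temperature law $G_1$ satisfy $|\int\phi_i\,d(F_1-G_1^s)|\le\eta/d$ for all $i$. Then $(1-\eta)F_1+\eta G_0^s\equiv_mG^s$ for a temperature law $G$, which is finitely supported if $G_1$ is.*

*Proof.* Take $P\in\mathcal P_m$ and $h$ as in (5). The $L^2(0,\infty)$ norm of $e^{-Wa}h(a)$ is at most $2^M\|P\|_s/\sqrt{2W}$. For $\lambda=\langle k,\sigma\rangle$, Lemma A.2 bounds the same norm below by
$$\frac{|c_k|}{\sqrt{2(\lambda+W)}}\prod_{\lambda'\ne\lambda}\frac{|\lambda-\lambda'|}{\lambda+\lambda'+2W}\ \ge\ \frac{|c_k|}{\sqrt{4W}}\prod_{\lambda'\ne\lambda}\frac{|\lambda-\lambda'|}{4W}.$$
With (4), this yields $\|P\|_\infty\le E\|P\|_s$.

Fix a basis $P_1,\dots,P_d$ of $\mathcal P_m$. Its restrictions to the ray are linearly independent, so $\det[P_j(a_is)]$ is a bounded function on $(0,\infty)^d$ that is not identically zero. Choose the $a_i$ to attain at least half the supremum of its modulus. Cramer's rule gives $\phi_i\in\mathcal P_m$ with $\|\phi_i\|_s\le2$ and
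$$P=\sum_iP(a_is)\phi_i\qquad(P\in\mathcal P_m). \tag{8}$$
In particular $\sum_i\phi_i=1$ and $\|\phi_i\|_\infty\le2E$.

For (a), give $a_i$ the weight $(1-\varepsilon)/d+\varepsilon\int\phi_i\,dR$. This is positive because $\varepsilon<1/2$ and $2E\varepsilon=1/(2d)$. For (b), take
$$G=(1-\eta)G_1+\sum_i\Big\{\frac\eta d+(1-\eta)\int\phi_i\,d(F_1-G_1^s)\Big\}\delta_{a_i}.$$
Both are probability laws, and (8) gives the required equivalences. ∎

**Proof of Theorem 3.1, part 2.** Within a bounded box, the set of $\sigma$ with $|\langle k,\sigma\rangle|<e^{-\|k\|_\infty}$ has measure $O(e^{-\|k\|_\infty})$. These measures are summable over nonzero $k\in\mathbb Z^{N-1}$. By Borel–Cantelli, and after discarding the null set with an exact integer relation, almost every $\sigma$ admits $b<\infty$ with
$$|\langle k,\sigma\rangle|\ge e^{-b\|k\|_\infty}\qquad(k\ne0).$$
Such a direction is collision-free at every depth.

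Fix $\lambda=\langle k,\sigma\rangle$ in (7). Partition $\mathcal E\setminus\{k\}$ into at most $(M+1)^{N-2}$ lines parallel to the first axis. On each line, the differences $\lambda'-\lambda$ are distinct terms of an arithmetic progression with step $\sigma_1$. The smallest modulus is at least $e^{-bM}$. For $l\ge1$, the $(l+1)$st smallest is at least $l\sigma_1/2$. A nonempty line therefore contributes at most
$$4We^{bM}\sup_{J\ge0}\frac{(8W/\sigma_1)^J}{J!}\le4We^{bM+8W/\sigma_1}\le e^{Cm}$$
to the product. Hence $4dE\le\exp(Cm^{N-1})$, and Lemma A.4(a) applies. ∎

**Proof of Theorem 3.1, part 1.** Taking $R=\delta_v$ in (1) gives $\varepsilon|P(v)|\le2\|P\|_s$. Thus
$$\varepsilon_m(s)\|P\|_\infty\le2\|P\|_s\qquad(P\in\mathcal P_m). \tag{9}$$
Let $n=\lfloor m/(N-1)\rfloor$. If $n=0$, the claimed bound exceeds one, so assume $n\ge1$. Consider the integer vectors $k\in[n/2,n]^{N-1}$. Their number is
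$$J=(\lfloor n/2\rfloor+1)^{N-1}\ge\big(m/(2N-2)\big)^{N-1}.$$
For each of them,
$$U_k=\frac{y^k}{\prod_i(1+y_i)^n}=\prod_ip_{i,i+1}^{\,n-k_i}(1-p_{i,i+1})^{k_i}\in\mathcal P_m.$$

If two of the rates $\langle k,\sigma\rangle$ coincide, the nonzero function $U_k-U_{k'}$ vanishes on the ray, and (9) gives $\varepsilon_m(s)=0$. This occurs for all large $m$ when $r<N-1$.

Otherwise let $k^*=(n,\dots,n)$ and $x=\langle k^*,\sigma\rangle$. The other $J-1$ rates lie in $[x/2,x)$. By Lemma A.2, some $P=U_{k^*}-\sum_{k\ne k^*}c_kU_k$ has $\|P\|_s\le\sqrt J\,3^{1-J}$. Also $P\to1$ as all $y_i\to\infty$. Now (9) gives $\varepsilon_m(s)\le6\sqrt J\,3^{-J}\le6\cdot2^{-J}$. ∎

**Proof of Corollary 3.2.** Choose a ranking $\pi$ with $\varpi(\pi)>0$ and a collision-free $s$ with that ranking. Put $\eta=\varpi(\pi)/2$. Let $V$ be a finitely supported random vector with strict ranking distribution $(\varpi-\eta\delta_\pi)/(1-\eta)$. Take $F_1$ to be the law of $tV$ and $G_1=\delta_t$. As $t\downarrow0$, both $\int\phi_i\,dF_1$ and $\int\phi_i\,dG_1^s$ tend to $\phi_i(0)$. Lemma A.4(b) therefore applies for small $t$, and $(1-\eta)F_1+\eta G_0^s$ has ranking distribution $\varpi$.

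Uniform $\varpi$ gives $\rho_{\rm ord}=1-1/N!$. No population exceeds this, since the $N!$ cones cover $\mathbb R^N$. ∎

### A.3 Hiding a complete reversal

We prove the lower bound in Theorem 4.1. Put
$$t=\gamma/\min_i\sigma_i,\qquad S=\sum_{\lambda\in\Lambda}\lambda,\qquad \Omega=\exp(Wt+4\sqrt{St}).$$
Since $Z(-ts)\ge2^M$, equation (5) and Lemma A.3 give
$$|P(-ts)|\le3\Omega\|P\|_s\qquad(P\in\mathcal P_m).$$
Evaluation at $-ts$ is thus a well-defined functional, of norm at most $3\Omega$, on the finite-dimensional space of restrictions to the ray.

By separation, the dual unit ball of that space is the closure of the convex hull of the signed evaluations at points $as$, $a>0$. A finite-dimensional convex set contains the interior of its closure. So there is a finitely supported signed measure $\nu=\nu_+-\nu_-$ on $(0,\infty)$, of total variation at most $6\Omega$, with
$$P(-ts)=\int P(as)\,d\nu(a)\qquad(P\in\mathcal P_m).$$

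Let $w$ be the mass of $\nu_+$. Taking $P=1$ shows that $\nu_-$ has mass $w-1$, so $w\le(1+6\Omega)/2\le4\Omega$. Define the probability laws
$$F=\frac{\delta_{-ts}+\nu_-^s}{w},\qquad G=\frac{\nu_+}w,$$
where $\nu_-^s$ is the image of $\nu_-$ under $a\mapsto as$. Then $F\equiv_mG^s$, so the pooled verdicts under $F$ follow the order of $s$. The atom at $-ts$ reverses every pair by at least $\gamma$ and has mass at least $1/(4\Omega)$. Finally, (6) and $\gamma\le1$ give
$$\log\Omega\le Cm\gamma+C\sqrt{\gamma m^{r+1}}\le C\sqrt{\gamma m^{r+1}}.\qquad∎$$

### A.4 Certificates for dissent

**Lemma A.5 (Chebyshev certificate).** *If $F\equiv_mF_0\in H_0^{\rm ord}$, then $\rho_\gamma(F)\le\rho_m^*(\gamma)$.*

*Proof.* Put $Q(x)=\{1+T_m(1-2x)\}/2$. Then $Q\ge0$ on $[-1,1]$, $Q\le1$ on $[0,1]$, and $Q\ge1/\rho_m^*(\gamma)$ on $[-1,-g]$. Suppose $\mathbb E_FX_{ij}\ge0$. Under $F_0$, the variable $X_{ij}$ has one weak sign almost surely and a nonnegative mean. It is therefore nonnegative almost surely, and
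$$F(V_j-V_i\ge\gamma)/\rho_m^*(\gamma)\le\mathbb E_FQ(X_{ij})=\mathbb E_{F_0}Q(X_{ij})\le1.\qquad∎$$

For $\gamma\le1$, equation (3) gives $\rho_m^*(\gamma)\le4e^{-cm\sqrt\gamma}$. This proves the upper bound in (2) when $r=1$.

Assume now that $r\ge2$, and fix a pair $i<j$. Extend $\tau_1=s_i-s_j$ to rationally independent positive utility gaps $\tau_1,\dots,\tau_r$. If $\tau_l=s_{i'}-s_{j'}$, put $z_l(v)=e^{-(v_{i'}-v_{j'})}$, using the pair $(i,j)$ for $l=1$. Then
$$\frac{z_1^{k_1}\cdots z_r^{k_r}}{\prod_l(1+z_l)^n}\in\mathcal P_{rn}\qquad\text{for }k\in\{0,\dots,n\}^r. \tag{10}$$

**Lemma A.6 (Approximating high powers).** *For all integers $n,\ell\ge1$ there is $q\in\mathcal P_{rn}$ with*
$$\|z_1^\ell-q\|_s\le C\exp\Big(-\frac{c\,n^{r+1}}{n+\ell}\Big).$$

*Proof.* Put $w=n\sum_l\tau_l$ and
$$Y(a)=\prod_l(1+e^{-\tau_la})^n=\sum_k\beta_ke^{-\langle k,\tau\rangle a}.$$
The $\beta_k$ are positive with sum $2^{rn}$. Also $Y(a)\ge\max\{1,2^{rn}e^{-wa/2}\}$, by the arithmetic–geometric mean inequality. With $x_k=\ell\tau_1+\langle k,\tau\rangle$,
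$$z_1(as)^\ell=\frac1{Y(a)}\sum_k\beta_ke^{-x_ka}. \tag{11}$$
By (10), it suffices to approximate each $e^{-x_ka}$ using rates $\langle k',\tau\rangle$ with $k'\in\{0,\dots,n\}^r$. Let $\Gamma\subset[3w/4,w]$ be the set of those rates for which every $k'_l\ge3n/4$. Rational independence gives
$$J:=|\Gamma|=(\lfloor n/4\rfloor+1)^r\ge(n/4)^r.$$

*Case $\ell\tau_1\ge w$.* Apply Lemma A.2 to $x=x_k-w/2$ and the set $\Gamma-w/2\subset[w/4,w/2]$. Every element of this set is at most $x$, its sum is $S\ge Jw/4$, and $x\le\ell\tau_1+w$. The uniform error is at most
$$\sqrt{1+S/x}\,e^{-2S/x}\le e^{-S/x}\le\exp\{-cn^{r+1}/(n+\ell)\}.$$
Multiplying by $e^{-wa/2}$ gives an approximation to $e^{-x_ka}$ with rates in $\Gamma$, and multiplies the error by $e^{-wa/2}$. Substitute in (11) and use $2^{rn}e^{-wa/2}\le Y(a)$.

*Case $\ell\tau_1<w$.* Terms with $k_1+\ell\le n$ already have an allowed rate. For the others, $n\tau_1\le x_k\le2w$. Thus, for every $\lambda\in\Gamma$,
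$$\min\{x_k/\lambda,\lambda/x_k\}\ge c_0:=\min\Big\{\frac{\tau_1}{\sum_l\tau_l},\frac38\Big\}.$$
By Lemma A.2 and $Y\ge1$, the total error in (11) is at most $2^{rn}\sqrt{1+J/c_0}\,e^{-2c_0J}$. Since $r\ge2$, this is at most $Ce^{-cn^r}$. Finally, $n^r\ge n^{r+1}/(n+\ell)$. ∎

**Proof of the upper bound in Theorem 4.1 for $r\ge2$.** Let $n=\lfloor(m-2)/(4r)\rfloor$ and $u=n^{r+1}$. If $n<1$ or $\gamma u<1$, then $\gamma m^{r+1}$ is bounded, and (2) holds after enlarging $C$. Assume therefore that $n\ge1$ and $\gamma u\ge1$. Then $u\ge cm^{r+1}$.

*Step 1: a sum of squares.* All sums below run over $\ell\in\{1,2,4,\dots\}$. For $0\le x<1$,
$$\sum_\ell\frac{(1-x^\ell)^2}{2\ell}=\sum_\ell\Big(\frac{1-x^\ell}\ell-\frac{1-x^{2\ell}}{2\ell}\Big)=1-x. \tag{12}$$
Write the bound in Lemma A.6 as $C_1e^{-2c_1u/(n+\ell)}$, with $C_1\ge e^{2c_1}$. When this bound is less than one, let $q_\ell$ be the approximant from the lemma. Otherwise put $q_\ell=0$; this includes all $\ell\ge u$. The errors $\epsilon_\ell=\|z_1^\ell-q_\ell\|_s$ then satisfy
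$$\epsilon_\ell\le\min\{1,C_1e^{-2c_1u/(n+\ell)}\}.$$
With $\omega=e^{-\gamma/2}$, define
$$\Sigma=\sum_\ell\frac{(1-\omega^\ell q_\ell)^2}{2\ell}.$$
All but finitely many summands are constants, and these are summable. Hence $\Sigma\in\mathcal P_{2rn}$, and $\Sigma\ge0$ on all of $\mathbb R^N$.

*Step 2: its error on the ray.* Comparing term by term with (12) at $x=\omega z_1$ gives
$$\|\Sigma-(1-\omega z_1)\|_s\le\sum_\ell\frac{3\omega^\ell\epsilon_\ell}{2\ell}\le C\sum_\ell\frac1\ell\exp\Big(-\frac{\gamma\ell}2-\frac{2c_1u}{n+\ell}\Big).$$
For every $\ell$,
$$\frac{\gamma\ell}2+\frac{c_1u}{n+\ell}\ge c\sqrt{\gamma u}.$$
For $\ell\ge n$, this follows from $n+\ell\le2\ell$ and the arithmetic–geometric mean inequality. For $\ell<n$, it follows from $u/(n+\ell)\ge n^r/2\ge\sqrt{\gamma u}/2$. The remaining factors sum to
$$\sum_\ell\frac{e^{-c_1u/(n+\ell)}}\ell\le2e^{-c_1n^r/2}+\frac1u\sum_\ell\frac u\ell e^{-c_1u/(2\ell)}\le\frac Cu,$$
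because $te^{-c_1t/2}$ has a uniformly bounded sum over any positive geometric progression of ratio $1/2$. Therefore
$$\|\Sigma-(1-\omega z_1)\|_s\le\frac Cu\,e^{-c\sqrt{\gamma u}}. \tag{13}$$

*Step 3: its value at dissenters.* Put
$$P=p_{ij}\Sigma-p_{ij}+\omega(1-p_{ij})=\frac{\Sigma-1+\omega z_1}{1+z_1}.$$
Then $P^2\in\mathcal P_{4rn+2}\subset\mathcal P_m$, and $\|P\|_s$ obeys the bound in (13). If $v_j-v_i\ge\gamma$, then $z_1\ge e^\gamma$. Since $\Sigma\ge0$ and $(\omega z-1)/(1+z)$ increases in $z$,
$$P(v)\ge\frac{e^{\gamma/2}-1}{1+e^\gamma}\ge\frac\gamma8.$$
For any $F\equiv_mG^s$, Markov's inequality now gives
$$F(V_j-V_i\ge\gamma)\le\frac{64}{\gamma^2}\int P^2dF=\frac{64}{\gamma^2}\int P^2dG^s\le\frac{C\,e^{-c\sqrt{\gamma u}}}{(\gamma u)^2}\le Ce^{-c\sqrt{\gamma m^{r+1}}}.$$
The pooled verdicts under $F$ follow the order of $s$, so maximizing over $i<j$ bounds $\rho_\gamma(F)$. For every $r$, a union bound over pairs gives the last assertion of the theorem. ∎

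### A.5 The exact threshold

**Proof of Theorem 5.1.** Part 1 is Lemma A.5. For part 2, fix $0<\rho<\rho_m^*(\gamma)$.

*Step 1: the top pair.* For nodes $0\le x_0<\dots<x_m\le1$, Lagrange interpolation gives numbers $w_j>0$ such that
$$f(-g)=\sum_{j=0}^m(-1)^jw_jf(x_j)\qquad(\deg f\le m).$$
At the nodes $x_j=\sin^2(j\pi/2m)$, the choice $f(x)=T_m(1-2x)$ shows that $\sum_jw_j=T_m(1+2g)$. By continuity, we may move the two endpoint nodes into $(0,1)$ while keeping
$$\rho':=\frac2{1+\sum_jw_j}>\rho.$$
Taking $f=1$ shows that
$$\xi=\rho'\Big(\delta_{-g}+\sum_{j\text{ odd}}w_j\delta_{x_j}\Big),\qquad\xi'=\rho'\sum_{j\text{ even}}w_j\delta_{x_j}$$
are probability laws. They have the same moments through order $m$. Let $U=2\operatorname{artanh}X$ with $X\sim\xi$. It equals $-\gamma$ with probability $\rho'$ and is otherwise positive. Let $G_1$ be the image of $\xi'$ under the same map, a finitely supported law on $(0,\infty)$.

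*Step 2: the other items.* For an integer $L>\max\{M,\gamma\}$, choose $s$ with gaps $\sigma=(1,L,\dots,L^{N-2})$. Let $F_1$ be the law of the vector determined by
$$V_1-V_2=U,\qquad V_i-V_{i+1}=L^{i-1}\ \ (2\le i<N),\qquad V_N=0.$$
Put $b=\min\{1,\min\operatorname{supp}G_1\}$. Under both $F_1$ and $G_1^s$, every pair $i<j$ other than $(1,2)$ has $1-p_{ij}\le e^{\gamma-bL}$.

Take a monomial of degree at most $m$ in the $p_{ij}$, $i<j$. Replacing its factors other than $p_{12}$ by one changes it by at most $me^{\gamma-bL}$ under either law. The remaining power of $p_{12}$ has equal means under the two laws, by Step 1. These monomials span $\mathcal P_m$, so equivalence of norms gives
$$\Big|\int P\,d(F_1-G_1^s)\Big|\le C_{N,m}\,e^{\gamma-bL}\|P\|_\infty\qquad(P\in\mathcal P_m), \tag{14}$$
where $C_{N,m}$ does not depend on $L$.

*Step 3: exact matching.* Since $L>M$, uniqueness of base-$L$ expansions shows that $s$ is collision-free. Its distinct rates are integers and so differ by at least one. Thus (7) gives $E\le2^{M+1}(4W)^{|\mathcal E|}$, which is bounded by a polynomial in $L$. By (14), the functions of Lemma A.4 satisfy
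$$\max_i\Big|\int\phi_i\,d(F_1-G_1^s)\Big|\le2C_{N,m}\,E\,e^{\gamma-bL}\longrightarrow0\qquad(L\to\infty).$$
Set $\eta=1-\rho/\rho'$. For large $L$, Lemma A.4(b) supplies a finitely supported $G$ with
$$F:=(1-\eta)F_1+\eta G_0^s\equiv_mG^s.$$
Under $F$, mass $(1-\eta)\rho'=\rho$ has $V_2-V_1=\gamma$ and the strict ranking $2,1,3,\dots,N$. All other mass has the strict ranking of $s$. The pooled verdicts follow $s$, so $\rho_\gamma(F)=\rho$. ∎

**Proof of Corollary 5.2.** Below the threshold, Theorem 5.1 and Lemma A.1 give an alternative with the same transcript law as a null population under every depth-$m$ protocol.

Above the threshold, take $Q$ from Lemma A.5 and define, for each ordered pair,
$$\theta_{ij}=\mathbb E\,Q(X_{ij})-1,\qquad\theta'_{ij}=\mathbb E(X_{ij}+X_{ij}^2).$$
Under the null, each $X_{ij}$ is almost surely nonnegative, giving $\theta_{ij}\le0$, or almost surely nonpositive, giving $\theta'_{ij}\le0$. Under the alternative, some pair has $\mathbb EX_{ij}\ge0$ and $F(X_{ij}\le-g)\ge\rho$. For that pair, both parameters are at least $\delta$.

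Assign each ordered pair its own group of evaluators, and ask each of them that comparison $m$ times. If $D_1,\dots,D_m$ are the signed answers, then $D_1\cdots D_k$ is unbiased for $X_{ij}^k$. Substituting these products for the powers gives unbiased estimators of both parameters. All zeros of $T_m(1-2x)$ are positive, so its coefficients alternate in sign and have absolute sum $T_m(3)\le6^m$. Both single-evaluator estimators are therefore bounded in modulus by $6^m$.

With groups of size $O(36^m\delta^{-2}\log(N/\alpha))$, Hoeffding's inequality and a union bound make all estimation errors smaller than $\delta/2$ with probability at least $1-\alpha$. Reject when both estimates exceed $\delta/2$ for some ordered pair. On that event, the test is correct under both hypotheses. ∎
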